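# One Larger Team for Every Truth Discovery Method: Exact Dominance for Conditionally Independent Noisy Workers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform often hires workers before it knows how their answers will be aggregated or used. Song and Jin proposed empirical entropy as a hiring criterion meant to suit every truth discovery method. This paper studies how many workers such a guarantee requires. Suppose that tasks have $K$ hidden states, workers answer independently given the state, and every answer has probability at least $\eta>0$. We show that local minimization of a Gaussian entropy selects, in polynomial time, one team of $O(\eta^{-5}K(N+K))$ workers that can exactly simulate any $N$ workers in the pool. This team is thus at least as informative as every team of size $N$, for every prior and loss. Some pools need $(K-1)N$ workers, so the size is optimal up to a constant for fixed $\eta$ and $N\ge K$. Without a floor $\eta$, no bound independent of the pool size exists. We also give an online algorithm that sees no true labels and hires the same order of workers. If states are i.i.d. with full support and the pool comes in two halves whose reliability vectors have the same span, its regret against all teams of size $N$ is bounded by an instance-dependent constant. Here each team is scored by its best aggregation rule.**

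## I. Introduction

Crowdsourced answers are collected once and used many times. One user takes a majority vote, another fits a latent-class model, and a third cares only about one rare class. A team that serves one of them well may serve the others poorly. The platform would therefore like a hiring rule that does not depend on the later use of the answers, and that can be learned without true labels.

Song and Jin [1] set this goal. They select teams whose answers have low empirical entropy, on the grounds that this criterion is not tied to any truth discovery method. They also state a constant bound on its $(1-1/e)$-approximate regret. However, that bound concerns agreement among workers. It does not compare the decisions that different teams make possible.

To make this comparison, we use the Blackwell order [2]. One team *dominates* another if its answers can be turned into the other team's answers without knowing the truth. Whatever a truth discovery method achieves with the second team can then be achieved with the first. We call a team *$N$-universal* if it dominates every team of at most $N$ workers.

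It is not clear that a universal team can be much smaller than the pool. A pool may contain arbitrarily many pairwise incomparable workers, each of whom answers only once. Their information may also be arbitrarily weak, at different scales in different directions. Thus the platform cannot estimate the state first and then imitate the missing workers. Nor does a simulation with a fixed small error suffice, since the error rates being compared may be exponentially small in $N$.

Our contributions are as follows. All concern conditionally independent workers and $K$ hidden states. The upper bounds assume that every answer probability is at least $\eta$.

- We design the *minimum-entropy peeling (ME-Peel)* algorithm. Given the workers' confusion matrices, it finds an $N$-universal team of size $O(\eta^{-5}K(N+K))$ (Theorem 1). The size depends neither on the pool size nor on how well the workers separate the states. A team of size $O(\eta^{-5}K^2N)$ also simulates every adaptive policy that queries $N$ workers (Corollary 1).
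- We prove that $(K-1)N$ workers can be necessary, and that the floor $\eta$ cannot be dropped (Theorem 2). For fixed $\eta<1/2$ and $N\ge K$, the worst-case size of a smallest universal team is therefore $\Theta(KN)$.
- We learn a universal team from unlabeled answers, for i.i.d. full-support states and a pool given in two halves with equal span (Theorem 3). The expected number of rounds in which the hired team is not universal is finite.

The main tool is a Hoeffding inequality for *signed* mixtures of product distributions (Lemma 2). It turns a simulation that rarely fails into an exact one. Our constants are large, and we have not optimized the dependence on $\eta$.

Section II reviews related work, and Section III gives the model. Section IV presents and analyzes ME-Peel. Section V treats unknown reliabilities, and Section VI concludes.

## II. Related Work

Most work on worker selection fixes one objective. Jury selection minimizes the error of majority voting [3] or Bayesian voting [4], and [5] optimizes a bound on the error. Without true labels, [6] scores workers against an aggregate vote, while [1] uses empirical entropy. Different from these works, we ask one team to meet all decision objectives at once, and we pay for this with a larger team. Our use of determinants of answer statistics is related to Kong's peer prediction mechanism [7].

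The closest known result concerns Gaussian observations. For linear Gaussian experiments with known variance, the Blackwell order is the semidefinite order of the information matrices [8]. The Kiefer–Wolfowitz theorem [9] then gives one fractional design that dominates all others when its budget is multiplied by the dimension. Discrete versions include volumetric spanners [10], [11] and spectral spanners [12]. Our selection step is the local search of [11], repeated in the manner of peeling coresets [13]. What is new is the guarantee for categorical answers, where comparing information matrices does not establish dominance.

For general experiments, Mu et al. [14] characterize generic large-sample dominance with two states. Farooq et al. [15] give sufficient and generically necessary conditions for more states. Both compare many copies of two fixed experiments, beyond a threshold that depends on the pair. Li and Liu [16] study exact reproduction from repeated samples of one source under a budget in expectation. We need a hard budget that holds uniformly over all pools, with no repeated workers.

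Three earlier ideas enter the proofs. Mixtures of few product distributions are determined by low-order marginals [17], [18], and Lemma 2 starts from an explicit form of this fact. Our simulator is a Bernoulli factory [19] driven by proportional betting, a device also used in sequential estimation [20]. Finally, Appendix A uses the leave-one-out leverage argument from matrix sampling [21].

## III. Preliminaries

### A. System Overview

The platform has a pool $\mathcal W$ of $W$ workers. A task has a hidden state in $[K]=\{1,\dots,K\}$, where $K\ge2$. Answers lie in a set $\mathcal A$ of size $p\ge2$. In state $k$, worker $w$ answers $a$ with probability $\Pi_w(a|k)$. A team $\mathcal S\subseteq\mathcal W$ answers according to
$$\Pi_{\mathcal S}(x|k)=\prod_{w\in\mathcal S}\Pi_w(x_w|k).$$

When the states are the labels, this is the Dawid–Skene model [22]. A state may also record a task's topic or difficulty, so $K$ can exceed $p$. Unless stated otherwise, we assume the floor
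$$\Pi_w(a|k)\ge\eta>0\qquad\text{for all }w,a,k. \tag{1}$$
A floor of this kind is also assumed in [23]. It implies $p\le1/\eta$, so statements for fixed $\eta$ concern a bounded number of possible answers. We write $\mathbb E_k$ for expectation in state $k$.

### B. Problem Description

**Definition 1.** *Team $\mathcal U$ dominates team $\mathcal S$ if there is a Markov kernel $\Gamma$ such that*
$$\sum_x\Pi_{\mathcal U}(x|k)\,\Gamma(y|x)=\Pi_{\mathcal S}(y|k)\qquad\text{for all }k,y.$$
*It is $N$-universal if it dominates every $\mathcal S\subseteq\mathcal W$ with $|\mathcal S|\le N$.*

A *decision problem* $\mathcal D$ consists of a prior on $[K]$, a finite set of decisions, and a loss in $[0,1]$ for each state and decision. Let $\mathrm{risk}_{\mathcal D}(\mathcal S)$ be the least expected loss of any rule applied to the answers of $\mathcal S$. If $\mathcal U$ dominates $\mathcal S$, any rule for $\mathcal S$ can be composed with $\Gamma$. Hence $\mathrm{risk}_{\mathcal D}(\mathcal U)\le\mathrm{risk}_{\mathcal D}(\mathcal S)$ for every $\mathcal D$.

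### C. Problem Formulation

The *offline* problem is to find a small $N$-universal team from the matrices $\Pi_w$.

In the *online* problem, the platform knows only $K$, $N$ and $\eta$. In round $t$ it hires a team $\mathcal U_t$ and sees that team's answers to a new task. It never sees the state. We define the regret as
$$R(T)=\sum_{t=1}^T\mathbb E\Big[\sup_{\mathcal D}\ \max_{|\mathcal S|\le N}\big(\mathrm{risk}_{\mathcal D}(\mathcal U_t)-\mathrm{risk}_{\mathcal D}(\mathcal S)\big)\Big]. \tag{2}$$
This measures the quality of selection alone. As in [1], aggregation is a separate step. Clearly, $R(T)$ is at most the expected number of rounds in which $\mathcal U_t$ is not $N$-universal.

## IV. Algorithm Design and Analysis

### A. Empirical and Posterior Entropy

Two natural entropy criteria can fail to give even a $1$-universal team, whatever the team size $m\ge2$.

The first is empirical entropy. Take $m$ binary workers who answer $1$ with probability $0.9$ in every state. Add one worker who answers $1$ with probability $3/4$ or $1/4$, according to the state. Let $h_2$ be the binary entropy and $X\sim\mathrm{Bin}(m-1,0.9)$. With $m-1$ uninformative members fixed, the expected empirical entropy is affine in the last member's probability of answering $1$. Its slope is
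$$\mathbb E[h_2((X+1)/m)-h_2(X/m)],$$
which is negative, as one sees by pairing $X$ with $m-1-X$. So the minimizing team omits the only informative worker.

The second is the posterior entropy of the state. Let the state be two independent uniform bits. Take $m$ workers who report the first bit correctly with probability $\frac12+2\varepsilon$, and $m$ who report the second correctly with probability $\frac12+\varepsilon$. A team with $n_1$ and $n_2$ workers of these kinds has mutual information $2\varepsilon^2(4n_1+n_2)+o(\varepsilon^2)$ with the state. For small $\varepsilon$, the best team of size $m$ learns nothing about the second bit.

### B. Minimum-Entropy Peeling Algorithm

We need an entropy that gives weak directions the same attention as strong ones. Call a pair $e=(w,a)$ an *item* of worker $w$, and define its *reliability vector*
$$v_e=\big(\Pi_w(a|k)-\Pi_w(a|K)\big)_{k<K}\in\mathbb R^{K-1}.$$
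For a set $E$ of items whose vectors span a space $\mathcal V$, let
$$H(E)=-\tfrac12\log\det\nolimits_{\mathcal V}\sum_{e\in E}v_ev_e^{\top}.$$
Up to a constant, this is the entropy of the Gaussian on $\mathcal V$ with precision matrix $\sum_{e\in E} v_ev_e^\top$. Alg. 1 repeatedly finds a small set of locally minimal entropy and removes its workers from the pool.

Throughout, $C_0$ is a sufficiently large absolute constant, and $L$ is the least multiple of $1000$ with
$$L\ge C_0\,\eta^{-5}(N+K). \tag{3}$$

**Algorithm 1: ME-Peel**

1. Set $\mathcal R\leftarrow\mathcal W$.
2. For $j=1,\dots,L+2N$:
   - Let $\mathcal V$ be the span of the vectors of the items of $\mathcal R$, and let $r=\dim\mathcal V$.
   - If $r=0$, let $E=\emptyset$. If $\mathcal R$ has fewer than $2r$ items, let $E$ contain all of them.
   - Otherwise, start with a set $E$ of $2r-1$ items of $\mathcal R$ that span $\mathcal V$. While exchanging one of them for another item of $\mathcal R$ lowers $H(E)$ by more than $\frac12\log2$, make the exchange.
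   - Let $B_j$ be the set of workers with an item in $E$, and remove $B_j$ from $\mathcal R$.
3. Return $\mathcal U=\bigcup_jB_j$.

For rational input, the nonzero determinants lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$ in the input length. Each exchange more than doubles a determinant, so the running time is polynomial.

### C. Performance Analysis

**Definition 2.** *A block is a set of at most $2K$ workers. It covers worker $w$ if every $v_{(w,a)}$ equals a combination $\sum_e\lambda_ev_e$ over the block's items with $\|\lambda\|_2\le2$.*

The first lemma is essentially that of [11]. We include its short proof.

**Lemma 1.** *Each $B_j$ is a block and covers every worker outside $B_1\cup\dots\cup B_j$, even with $\|\lambda\|_2\le\sqrt3$ and $\lambda$ supported on the chosen set $E$.*

*Proof.* Only the case in which the local search runs needs proof. Let $G=\sum_{e\in E}v_ev_e^\top$ on $\mathcal V$. For the vector $v$ of an unchosen item, put $\tau=v^\top G^{-1}v$ and $G'=G+vv^\top$. Let $u$ range over $v$ and the $2r-1$ chosen vectors. The matrix determinant lemma gives
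$$\sum_u\det(G'-uu^\top)=\det G'\sum_u(1-u^\top G'^{-1}u)=r(1+\tau)\det G .$$
Each of the $2r$ terms on the left is at most $2\det G$. Hence $\tau\le3$. The least-norm representation of $v$ has squared norm $\tau$. □

Covering lets us estimate an outside worker's answer probabilities without bias. The estimates may be negative, however, and truncating them introduces a bias. The next two lemmas overcome this problem.

Given distributions $P_1,\dots,P_K$, call $\nu$ a *signed-mixture law* if $\nu=|\sigma|/\|\sigma\|_1$ for a nonzero real linear combination $\sigma$ of the $P_k$. Because of cancellation, $\|\sigma\|_1$ can be arbitrarily small compared with the coefficients. Nevertheless, all such laws satisfy the same concentration inequality.

**Lemma 2.** *Let $P_1,\dots,P_K$ be product distributions on a finite product space. Let $Y(x)=c+\sum_if_i(x_i)$, where $|f_i|\le b_i$, $\sum_ib_i^2\le V$, and $\mathbb E_{P_k}Y\le m$ for all $k$. Then every signed-mixture law $\nu$ satisfies, for $t,s\ge0$,*
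$$\mathbb E_\nu e^{t(Y-m)}\le81^Ke^{t^2V},\qquad \nu(Y\ge m+s)\le81^Ke^{-s^2/(4V)}. \tag{4}$$

*Proof.* Assume $c=0$ and $\|\sigma\|_1=1$. Partition the coordinates into $2K$ cells, possibly empty, and write $P_k=\bigotimes_\ell P_{k,\ell}$. For $A\subseteq[2K]$, let $j_A(\ell)=1+|A\cap[\ell-1]|$. We claim that for every $k$,
$$P_k=\sum_{|A|<K}\ \bigotimes_{\ell\in A}\big(P_{k,\ell}-P_{j_A(\ell),\ell}\big)\ \otimes\ \bigotimes_{\ell\notin A}P_{j_A(\ell),\ell}. \tag{5}$$

This is a tensor form of Newton interpolation. Expand the factors of $P_k$ from left to right. In a term that already has $j-1$ differences, write the next factor as $P_{j,\ell}+(P_{k,\ell}-P_{j,\ell})$. A term that reaches $K$ differences vanishes, since its $k$th difference is zero. This proves (5).

Now expand the differences in (5), and take the linear combination over $k$ that defines $\sigma$. We obtain
$$\sigma=\sum_{B\subseteq A,\ |A|<K}\pm\ \sigma_B\otimes\bigotimes_{\ell\notin B}P_{j_A(\ell),\ell},$$
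where $\sigma_B$ is the marginal of $\sigma$ on the cells in $B$. There are at most $9^K$ terms, and $|\sigma_B|$ is at most the corresponding marginal of $\nu$. Therefore,
$$\mathbb E_\nu e^{tY}\le\sum_{A,B}\mathbb E\,e^{tY(x')}. \tag{6}$$
Here $x\sim\nu$, and $x'$ keeps the coordinates of $x$ in the cells of $B$. Each other cell $\ell$ is redrawn independently from $P_{j_A(\ell),\ell}$.

Average (6) over partitions that assign each coordinate to an independent uniform cell. Fix $A$, $B$ and $x$. The coordinates of $x'$ are then independent, and
$$\mathbb E[Y(x')\mid x]\le\beta Y(x)+(1-\beta)m,\qquad \beta=\frac{|B|}{2K}\le\frac12 .$$
Put $\Psi=\mathbb E_\nu e^{t(Y-m)}$. Hoeffding's lemma and Jensen's inequality give
$$\Psi\le9^Ke^{t^2V/2}\max_{0\le\beta\le1/2}\mathbb E_\nu e^{\beta t(Y-m)}\le9^Ke^{t^2V/2}\max\{1,\Psi^{1/2}\}.$$
This yields the first bound. The second follows from Markov's inequality with $t=s/(2V)$. □

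The next lemma shows why these laws matter. An unbiased estimator that is rarely negative under all of them can be replaced by a true kernel.

**Lemma 3.** *Let $|\mathcal S|=n$, let $x$ denote the answers of $\mathcal U$, and let $\omega$ be independent auxiliary randomness. Suppose that real functions $Z_y(x,\omega)$ for $y\in\mathcal A^n$, an event $\mathcal B$ depending on $(x,\omega)$, and $\gamma\in(0,1]$ satisfy:*

1. *$\sum_yZ_y=1$ always, and $\mathbb E_kZ_y=\Pi_{\mathcal S}(y|k)$ for all $k,y$;*
2. *outside $\mathcal B$, $Z_y\ge\gamma$ for all $y$;*
3. *$\mathbb E_{x\sim\nu,\,\omega}[\mathbb I_{\mathcal B}\|Z\|_1]\le\gamma/(2p^n)$ for every signed-mixture law $\nu$ of the distributions $\Pi_{\mathcal U}(\cdot|k)$.*

*Then $\mathcal U$ dominates $\mathcal S$.*

*Proof.* The arrays $\big(\sum_x\Pi_{\mathcal U}(x|k)\Gamma(y|x)\big)_{k,y}$ form a compact convex set as $\Gamma$ varies. For a real array $u(k,y)$, put $\sigma_y=\sum_ku(k,y)\Pi_{\mathcal U}(\cdot|k)$. The maximum of the linear functional $u$ over this set is $\sum_x\max_y\sigma_y(x)$. By separation, it suffices to prove that
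$$\Delta=\sum_x\max_y\sigma_y(x)-\sum_{k,y}u(k,y)\Pi_{\mathcal S}(y|k)\ge0 .$$

Let $g_y=\max_{y'}\sigma_{y'}-\sigma_y\ge0$ and $D=\max_yg_y$. Condition 1 gives $\Delta=\sum_x\mathbb E_\omega\sum_yZ_yg_y(x)$. The inner sum is at least $\gamma D(x)$ outside $\mathcal B$, and at least $-\|Z\|_1D(x)$ on $\mathcal B$. Since $\gamma\le1\le\|Z\|_1$,
$$\Delta\ge\sum_xD(x)\big(\gamma-2q(x)\big),\qquad q(x)=\mathbb E_\omega[\mathbb I_{\mathcal B}\|Z\|_1].$$

Fix $y_0$. Pointwise, $|\sigma_y-\sigma_{y_0}|\le D\le\sum_{y'}|\sigma_{y'}-\sigma_{y_0}|$. Applying condition 3 to each nonzero $\sigma_y-\sigma_{y_0}$, we get
$$\sum_xD(x)q(x)\le\frac{\gamma}{2p^n}\sum_y\|\sigma_y-\sigma_{y_0}\|_1\le\frac\gamma2\sum_xD(x).$$
Hence $\Delta\ge0$. □

We will build $Z$ from linear estimators of the following kind.

**Definition 3.** *A $\delta$-estimator for $w$ on a set $\mathcal R$ of workers is a function*
$$Y(x)=\Pi_w(\cdot|K)+\sum_{i\in\mathcal R}f_i(x_i)\in\mathbb R^{\mathcal A}$$
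*with $\mathbb E_kY=\Pi_w(\cdot|k)$ for all $k$. The coordinates of each $f_i(a)$ must sum to zero. The numbers $b_i=\max_a\|f_i(a)\|_\infty$ must satisfy $\max_ib_i\le\delta$ and $\sum_ib_i^2\le\delta$.*

**Lemma 4.** *(a) A block that covers $w$ carries a $64p$-estimator for $w$.*

*(b) Let $L$ disjoint blocks cover $w$, where $L\ge65K$ is a multiple of $1000$. Retain each of their workers independently with probability $1/2$. With probability at least $1-2pe^{-L/25}$, the retained set carries an $(8000p/L)$-estimator for $w$.*

*Proof.* See Appendix A. □

To offset the factor $81^K$ in Lemma 2, we use at least order $K$ blocks. Paying this separately for each simulated worker would cost order $K^2N$ hires. The following lemma pays it once. Each simulation reads only a small random part of a shared set of answers, and Lemma 4 shows that the unread part remains informative.

**Lemma 5.** *Let $1\le n\le N$, and let $L$ be as in (3). If each of $L+n$ disjoint blocks covers each of the distinct workers $w_1,\dots,w_n$, then the union of the blocks dominates $\{w_1,\dots,w_n\}$.*

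*Proof.* See Appendix B. □

**Theorem 1.** *For every pool of conditionally independent workers satisfying (1), ME-Peel returns an $N$-universal team of size $O(\eta^{-5}K(N+K))$.*

*Proof.* The size is at most $2K(L+2N)$. Let $|\mathcal S|\le N$. At least $L+N$ blocks are disjoint from $\mathcal S$. By Lemma 1, they cover every worker in $\mathcal S\setminus\mathcal U$. By Lemma 5, their answers can simulate those of $\mathcal S\setminus\mathcal U$. The answers of $\mathcal S\cap\mathcal U$ are conditionally independent of these blocks, so we output them unchanged. □

**Corollary 1.** *Under the same assumptions, one team of size $O(\eta^{-5}K^2N)$ can exactly simulate every policy that adaptively queries at most $N$ distinct workers on a task.*

*Proof.* Let $L_1$ be the value of $L$ for $N=1$. Peel $N(L_1+1)$ blocks, and divide them into $N$ consecutive groups of $L_1+1$ blocks. By Lemmas 1 and 5, a group dominates each single worker who lies in a later group or outside the team.

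Call a group *fresh* if none of its answers has been used. If the queried worker belongs to a group that has not been used for simulation, return the worker's actual answer. Otherwise, simulate the worker from the last fresh group. That group precedes all groups already used for simulation, so it dominates the worker. Each query uses up at most one fresh group. Each reply depends only on previously unused answers, and thus has the correct conditional law. □

We now show that the order of Theorem 1 is optimal for fixed $\eta$ and $N\ge K$, and that a floor is needed.

**Theorem 2.** *(a) For all $K,N,p$ and $\eta<1/p$, there is a pool satisfying (1) in which every $N$-universal team has at least $(K-1)N$ workers.*

*(b) Let $K=p=2$, and impose no common floor. For every $W$, there is a pool of $W$ workers with positive answer probabilities whose only $1$-universal team is the whole pool.*

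*Proof.* (a) Let $\Pi_0$ be uniform, and choose a distribution $\mu\ne\Pi_0$ with entries at least $\eta$. For each $k<K$, take $N$ workers of type $k$. They answer by $\mu$ in state $k$ and by $\Pi_0$ otherwise. A team with $n_k$ workers of type $k$ has Kullback–Leibler divergence $n_k\mathrm{KL}(\mu\|\Pi_0)$ between states $k$ and $K$. By data processing, it can dominate the $N$ workers of type $k$ only if $n_k=N$.

(b) Let $q_j=4^{-j}$ and $r_j=2^{2^j}$. Worker $j$ answers $1$ with probability $q_j$ in state $1$ and $q_j/r_j$ in state $2$. For fixed $j$, no kernel can increase
$$J(\mathcal S)=\sum_x\big(\Pi_{\mathcal S}(x|1)-\tfrac{r_j}{2}\Pi_{\mathcal S}(x|2)\big)_+ .$$
We have $J(\{j\})\ge q_j/2$. An answer $0$ has likelihood ratio below one, and $\prod_{i<j}r_i=r_j/4$. So if $j\notin\mathcal S$, a summand is positive only when some worker $i>j$ answers $1$. Hence $J(\mathcal S)\le\sum_{i>j}q_i<q_j/2$, and $\mathcal S$ does not dominate $\{j\}$. □

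## V. Online Selection without Ground Truth

Covering depends only on the linear relations among the vectors $v_e$. These relations can be read from pairwise answer statistics, without identifying the confusion matrices.

**Assumption 1.** *The task states are i.i.d. from an unknown prior with full support. The platform is given a partition $\mathcal W=\mathcal W_1\cup\mathcal W_2$ such that the reliability vectors of the two halves span the same space.*

Some assumption of this kind is needed. Suppose that one informative worker has uniform answer frequencies and all the others guess uniformly. Then unlabeled answers reveal nothing about who the informative worker is.

For items $e=(w,a)$ of $\mathcal W_1$ and $e'=(w',a')$ of $\mathcal W_2$, let $\mathbf C_{ee'}$ be the covariance of $\mathbb I\{x_w=a\}$ and $\mathbb I\{x_{w'}=a'\}$. Consider all matrices formed by at most $2K$ rows, or at most $2K$ columns, of $\mathbf C$. Let $s_*>0$ be the minimum of $1$ and all their nonzero singular values. The algorithm does not need to know $s_*$.

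**Algorithm 2: Online ME-Peel**

In each round $t$:

1. Form the empirical covariance matrix $\widehat{\mathbf C}$ from the recorded pairs of answers, with zeros for unseen pairs.
2. Let $\widetilde{\mathbf C}$ be a best Frobenius-norm approximation of $\widehat{\mathbf C}$ with rank at most $K-1$.
3. Run Alg. 1 on $\mathcal W_1$ with the rows of $\widetilde{\mathbf C}$ as vectors. Run it on $\mathcal W_2$ with the columns.
4. Hire both outputs, together with the next pair in a cyclic order of $\mathcal W_1\times\mathcal W_2$. Record that pair's answers.

**Theorem 3.** *Suppose that the workers are conditionally independent and that (1) and Assumption 1 hold. Then Alg. 2 hires $O(\eta^{-5}K(N+K))$ workers per round, and for every $T$,*
$$R(T)=O\!\left(\frac{p^2W^4\log(pW)}{s_*^2}\right).$$
*The same bound holds for the expected number of rounds in which its team is not $N$-universal.*

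*Proof.* Let $\Sigma$ be the covariance matrix of the indicators of states $1,\dots,K-1$. It is positive definite, and conditional independence gives $\mathbf C_{ee'}=v_e^\top\Sigma v_{e'}$. The map $v\mapsto(v^\top\Sigma v_{e'})_{e'}$ is injective on the common span, because a vector in its kernel has $v^\top\Sigma v=0$. Hence the rows $\phi_e$ of $\mathbf C$ satisfy exactly the same linear relations as the vectors $v_e$. The same holds for the columns.

Put $\varepsilon=s_*/(16pW)$, and suppose that every entry of $\widehat{\mathbf C}$ has error at most $\varepsilon$. Since $\mathbf C$ has rank at most $K-1$, we have $\|\widetilde{\mathbf C}-\mathbf C\|_F\le2pW\varepsilon$.

Consider an item set $E$ chosen in $\mathcal W_1$, and an item $e$ of a worker in $\mathcal W_1$ whom Alg. 1 did not select. Lemma 1 represents row $e$ of $\widetilde{\mathbf C}$ by the rows in $E$, with $\|\lambda\|_2\le\sqrt3$. Thus the residual
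$$z=\phi_e-\sum_{e'\in E}\lambda_{e'}\phi_{e'}$$
has norm at most $4pW\varepsilon=s_*/4$.

If $\phi_e$ were outside the span of $\{\phi_{e'}:e'\in E\}$, its distance from that span would be at least $s_*$. To see this, append $\phi_e$ to a basis chosen among those rows and use the definition of $s_*$. So $z$ lies in the span, and it has a representation with coefficient norm at most $\|z\|_2/s_*\le1/4$. As $\sqrt3+1/4<2$, every block covers every unselected worker of its half, for the *true* vectors. The argument for $\mathcal W_2$ is identical.

The proof of Theorem 1 now shows that each output is $N$-universal for its half. Taking the product of the two kernels shows that their union is $N$-universal for $\mathcal W$.

Before round $t$, each pair has at least $m=\lfloor(t-1)/W^2\rfloor$ i.i.d. records. An entry has error at most $\varepsilon$ if its joint frequency and both marginal frequencies have error at most $\varepsilon/3$. By Hoeffding's inequality, the expected number of non-universal rounds is at most
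$$W^2\sum_{m\ge0}\min\{1,\ 6p^2W^2e^{-2m\varepsilon^2/9}\}=O\big(W^2\varepsilon^{-2}\log(pW)\big).\qquad\square$$

## VI. Conclusion

For conditionally independent workers with a noise floor, minimizing a Gaussian entropy yields one team that exactly simulates every team of $N$ workers. For a fixed floor and $N\ge K$, its size has the optimal order $KN$. Under Assumption 1, such a team can be learned without true labels and with regret bounded independently of the horizon. We leave open the optimal dependence on $\eta$, and the gap between $KN$ and $K^2$ when $N<K$.

## Appendix A: Proof of Lemma 4

*Step 1: From coefficients to estimators.* Suppose that for every answer $a$,
$$v_{(w,a)}=\sum_{i\in\mathcal R,\,b\in\mathcal A}\lambda^a_{i,b}\,v_{(i,b)},\qquad\|\lambda^a\|_\infty\le\alpha,\quad\|\lambda^a\|_2^2\le\alpha. \tag{7}$$
Put $g_i^a(x_i)=\lambda^a_{i,x_i}-\sum_b\lambda^a_{i,b}\Pi_i(b|K)$. Then
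$$\sum_i\mathbb E_kg_i^a=\Pi_w(a|k)-\Pi_w(a|K),$$
and the right side sums to zero over $a$. Let $f_i$ have coordinates $g_i^a-p^{-1}\sum_{a'}g_i^{a'}$. The resulting estimator is unbiased, and $b_i\le4\max_{a,b}|\lambda^a_{i,b}|$. It is therefore a $16p\alpha$-estimator. Part (a) follows with $\alpha=4$.

For part (b), fix $v=v_{(w,a)}$, which we may assume is nonzero. We prove (7) for this $a$ with $\alpha=500/L$, except with probability $2e^{-L/25}$. A union bound over $a$ then finishes the proof.

Let $d=K-1$ and $\mathcal H=\{h:\langle v,h\rangle=1\}$. By Cauchy–Schwarz, the items of each block satisfy
$$\sum_e\langle v_e,h\rangle^2\ge1/4\qquad\text{for all }h\in\mathcal H. \tag{8}$$

*Step 2: Retained energy.* Fix $n\ge64d$ blocks, with $n$ even. We claim that, except with probability $2e^{-n/16}$, their retained items satisfy
$$\inf_{h\in\mathcal H}\sum_e\langle v_e,h\rangle^2\ge n/256. \tag{9}$$

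Put these blocks in a uniformly random order, independent of retention. Let $Q_t$ be the sum of $v_ev_e^\top$ over the retained items of the $t$th block. For $\epsilon>0$, let $G_t=\epsilon I+\sum_{s\le t}Q_s$. Let $h_t$ minimize $h^\top G_th$ on $\mathcal H$, with minimum $\mu_t$.

For $g\perp v$, we have $(h_t+g)^\top G_t(h_t+g)=\mu_t+g^\top G_tg$. Consequently, whenever $Q_{t+1}\preceq G_t$,
$$\mu_{t+1}-\mu_t\ge\inf_g\big[g^\top Q_{t+1}g+(h_t+g)^\top Q_{t+1}(h_t+g)\big]\ge\tfrac12h_t^\top Q_{t+1}h_t. \tag{10}$$
Call a step *exceptional* if $Q_{t+1}\not\preceq G_t$, and *productive* if $h_t^\top Q_{t+1}h_t\ge1/8$. We count only the last $n/2$ steps.

First condition on the retained set. By symmetry of the order, $\mathbb E\,\mathrm{tr}(G_{t+1}^{-1}Q_{t+1})\le d/(t+1)$. In an exceptional step this trace exceeds $1/2$. Thus the expected number of exceptional steps is at most $2d$. With conditional probability at least $1/2$, there are at most $4d$ of them.

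Next condition instead on the order and on retention in the first $t$ blocks. The retained and discarded parts of the next block have the same law. By (8), the step is productive with probability at least $1/2$. So the number of productive steps stochastically dominates $\mathrm{Bin}(n/2,1/2)$. It is below $n/8$ with probability at most $e^{-n/16}$.

If at most $4d$ steps are exceptional and at least $n/8$ are productive, then (10) gives $\mu_n\ge n/256$. Since $\mu_n$ does not depend on the order, it follows that
$$\tfrac12\,\mathbb P(\mu_n<n/256)\le e^{-n/16}.$$
Letting $\epsilon\downarrow0$ proves the claim.

*Step 3: Truncation.* Apply Step 2 to every family of $n=L-L/500$ blocks. The total failure probability is at most
$$2(500e)^{L/500}e^{-n/16}\le2e^{-L/25}.$$
Outside this event, every $h\in\mathcal H$ satisfies
$$m(h):=\sum_{e\text{ retained}}\min\{\langle v_e,h\rangle^2,1\}\ge L/500 .$$
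This is clear if at least $L/500$ retained items have $|\langle v_e,h\rangle|>1$. Otherwise, delete $L/500$ blocks that contain all such items, and apply (9) to the rest.

*Step 4: Duality.* Let $\mathcal K$ be the set of sums $\sum_e\lambda_ev_e$ over retained items with $\|\lambda\|_\infty\le500/L$ and $\|\lambda\|_2^2\le500/L$. It is compact and convex, and it contains zero. If $v\notin\mathcal K$, separation gives $h\in\mathcal H$ with $\langle z,h\rangle<1$ for all $z\in\mathcal K$.

Let $\lambda_e$ be $\langle v_e,h\rangle$ clipped to $[-1,1]$ and divided by $m(h)$. By Step 3, these coefficients meet both bounds. They also satisfy $\sum_e\lambda_e\langle v_e,h\rangle\ge1$, a contradiction. Hence $v\in\mathcal K$. □

## Appendix B: Proof of Lemma 5

We construct the objects required by Lemma 3. Below, $c_1,C_1,C_2$ are positive absolute constants that do not depend on $C_0$.

*Step 1: Construction.* Call $L$ of the blocks *main*, and assign one of the other $n$ blocks to each $w_j$. By Lemma 4(a), that block carries a $64p$-estimator $Y^{(j)}$ for $w_j$, called the *reserve estimator*.

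Pad the set of main workers with dummy indices to size $M=2KL$. Let $\omega$ be a sequence of $M/4$ independent uniform draws from these indices. Let $\mathcal R_\tau$ be the set of main workers absent from the first $\tau$ draws. Put
$$\delta=\frac{8000p}{L},\qquad\Lambda=2+2M\delta,\qquad\kappa=\frac{\eta}{16\Lambda},\qquad\rho=\frac{\kappa\eta}{8p}.$$
For each pair $(w_j,\mathcal R)$ that admits a $\delta$-estimator, fix one in advance.

We produce vectors $F_1,\dots,F_n\in\mathbb R^{\mathcal A}$ in phases. Suppose that phase $j$ starts after $\tau$ draws. If $\mathcal R_\tau$ carries no $\delta$-estimator for $w_j$, declare *failure*, and use the reserve estimators for $F_j,\dots,F_n$.

Otherwise, let $Y$ be the fixed estimator, with $f_i=0$ for $i\notin\mathcal R_\tau$. Start with the *wealth* vector $z=\frac\eta8\mathbf 1$. Repeat the following until the stakes of this phase sum to one.

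- Choose the *stake* $s$ as the smaller of $\kappa\min_az_a$ and one minus the earlier stakes of the phase.
- Take the next draw $i$. Put $\xi=\Pi_{w_j}(\cdot|K)+Mf_i(x_i)$ and $\zeta=\xi-\frac\eta4\mathbf 1$.
- Replace $z$ by $z+s\zeta$.

If the phase completes, set $F_j=\sum s\xi$, where the sum runs over its steps. If the draws run out first, declare failure and set
$$F_j=\sum s\xi+\Big(1-\sum s\Big)Y(x). \tag{11}$$
Then use the reserve estimators for $F_{j+1},\dots,F_n$.

Finally, let $Z_y=\prod_jF_j(y_j)$, and let $\mathcal B$ be the event of failure.

*Step 2: Unbiasedness and positivity.* The coordinates of each $F_j$ sum to one, so $\sum_yZ_y=1$.

Given $x$ and the earlier draws, $\xi$ has mean $Y(x)$. Each stake is chosen before its draw, and (11) also holds for a completed phase. Thus $F_j-Y(x)=\sum s(\xi-Y(x))$ is a martingale sum with boundedly many terms. So $F_j$ has mean $Y(x)$, given $x$ and the history at the start of the phase.

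Before any failure, the history depends only on the drawn indices and their answers. Given this history and the state $k$, the answers of $\mathcal R_\tau$ keep their original law. Hence $F_j$ has conditional mean $\Pi_{w_j}(\cdot|k)$. The same holds when a reserve estimator is used, since its block is independent of everything used before. Successive conditioning proves condition 1 of Lemma 3.

We have $|\zeta_a|\le1+M\delta\le\Lambda$, so $|s\zeta_a|\le z_a/2$. The wealth therefore stays positive. A completed phase gives $F_j=z+\frac\eta8\mathbf 1$. Thus condition 2 holds with $\gamma=(\eta/8)^n$. We also note that at all times
$$\|z\|_1=\frac{p\eta}8+\Big(1-\frac{p\eta}4\Big)\sum s\le\frac98. \tag{12}$$

*Step 3: Length of a phase.* Fix $x$. Call a phase *good* if it starts, has a $\delta$-estimator $Y$, and satisfies $\min_aY_a(x)\ge\eta/2$. In a good phase, conditionally on the earlier draws,
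$$\mathbb E\zeta_a\ge\eta/4,\qquad\mathbb E\zeta_a^2\le2+2M\sum_ib_i^2\le\Lambda .$$
Since $(1+r)^{-1}\le1-r+2r^2$ for $|r|\le1/2$, and $s/z_a\le\kappa$, we get
$$\mathbb E\frac1{z_a+s\zeta_a}\le\frac1{z_a}\Big(1-\frac{s}{z_a}\cdot\frac\eta8\Big).$$

Let $\Phi=\sum_a1/z_a$. The smallest coordinate of $z$ contributes at least $\Phi/p$. So a step with $s=\kappa\min_az_a$ multiplies the expectation of $\Phi$ by at most $1-\rho$. Every step except possibly the last has this stake. Initially $\Phi=8p/\eta$, and (12) gives $\Phi\ge1$ throughout.

Let $\ell_j$ be the number of draws in phase $j$ if that phase is good, and zero otherwise. Conditionally on $x$ and the earlier phases,
$$\mathbb P(\ell_j>m)\le\frac{8p}\eta e^{-\rho m},\qquad\text{and hence}\qquad\mathbb E\,e^{\rho\ell_j/2}\le1+\frac{8p}\eta e^{\rho/2}\le\frac{24p}\eta .$$
Therefore, for every $x$,
$$\mathbb P_\omega\Big(\sum_j\ell_j\ge M/4\Big)\le(24p/\eta)^ne^{-\rho M/8}. \tag{13}$$

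*Step 4: Probability of failure.* Now let $x$ follow any signed-mixture law $\nu$, independently of $\omega$. Failure implies one of three events.

(i) *The set $\mathcal R_{M/4}$ carries no $\delta$-estimator for some $w_j$.* This includes the case of any earlier $\mathcal R_\tau$, because $\mathcal R_\tau\supseteq\mathcal R_{M/4}$. A uniformly random subset of the $M$ indices has size at least $M/4$, except with probability $e^{-M/8}$. Both that subset and the set of drawn indices are uniform given their sizes. So they can be coupled such that the former contains the latter, except with the same probability. By Lemma 4(b), event (i) has probability at most
$$e^{-M/8}+2npe^{-L/25}.$$

(ii) *For some $\tau\le M/4$, $j$ and $a$, the fixed estimator for $(w_j,\mathcal R_\tau)$ has $Y_a(x)<\eta/2$.* For fixed $\omega$, these are at most $Mnp$ fixed functions of $x$. By (1), each has mean at least $\eta$ in every state. Lemma 2, applied to $-Y_a$, bounds the probability by
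$$Mnp\cdot81^Ke^{-\eta^2/(16\delta)}.$$

(iii) *Neither (i) nor (ii) occurs, but the draws run out.* Every phase that started is then good, so (13) applies.

Recall that $p\le1/\eta$ and $M\delta=16000pK$. Thus $\rho M$ and $\eta^2/\delta$ are both at least an absolute constant times $\eta^4L$. Since $Mn\le2L^3$, the three bounds give
$$\mathbb P_{\nu,\omega}(\mathcal B)\le L^3\exp\big(C_1(N+K)/\eta-c_1\eta^4L\big). \tag{14}$$

*Step 5: Size of the estimator.* We have $\|Z\|_1=\prod_j\|F_j\|_1$. A completed phase contributes the factor one. At most one phase is interrupted, and by (11) and (12) it contributes at most $3+pM\delta$. Every reserve estimator has $\ell_1$-norm at least one. Hence
$$\|Z\|_1\le(3+pM\delta)\prod_{j=1}^n\|Y^{(j)}\|_1 .$$

By Cauchy–Schwarz and the inequality $r^2\le e^r+e^{-r}$,
$$\|Y^{(j)}\|_1^2\le p\sum_a\big(e^{Y^{(j)}_a}+e^{-Y^{(j)}_a}\big).$$
Multiplying over $j$ gives $p^n$ times a sum of $(2p)^n$ terms of the form $\exp(\sum_j\pm Y^{(j)}_{a_j})$. The reserve blocks are disjoint. So Lemma 2 applies to each term with $t=1$, $m=n$ and $V=64pn$. It follows that
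$$\mathbb E_{\nu,\omega}\|Z\|_1^2\le(3+pM\delta)^2(2p^2)^n\,81^Ke^{n+64pn}\le\exp\big(C_2(N+K)/\eta\big). \tag{15}$$

*Step 6: Conclusion.* By (14), (15) and Cauchy–Schwarz,
$$\mathbb E_{\nu,\omega}[\mathbb I_{\mathcal B}\|Z\|_1]\le L^{3/2}\exp\Big(\frac{(C_1+C_2)(N+K)}{2\eta}-\frac{c_1\eta^4L}{2}\Big).$$
By (3), $\eta^4L\ge C_0(N+K)/\eta$, while $\log L=O(\log C_0+(N+K)/\eta)$. For a sufficiently large absolute constant $C_0$, the right side is therefore at most $(\eta/8)^n/(2p^n)$. This is condition 3, and Lemma 3 completes the proof. □

## References

[1] Y. Song and H. Jin, "Minimizing entropy for crowdsourcing with combinatorial multi-armed bandit," in *INFOCOM*, 2021.

[2] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, 1953.

[3] C. C. Cao, J. She, Y. Tong, and L. Chen, "Whom to ask? Jury selection for decision making tasks on micro-blog services," *PVLDB*, 2012.

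[4] Y. Zheng, R. Cheng, S. Maniu, and L. Mo, "On optimality of jury selection in crowdsourcing," in *EDBT*, 2015.

[5] H. Li and Q. Liu, "Cheaper and better: Selecting good workers for crowdsourcing," arXiv:1502.00725, 2015.

[6] Y. Liu and M. Liu, "An online learning approach to improving the quality of crowd-sourcing," *IEEE/ACM Trans. Netw.*, 2017.

[7] Y. Kong, "Dominantly truthful multi-task peer prediction with a constant number of tasks," in *SODA*, 2020.

[8] O. H. Hansen and E. N. Torgersen, "Comparison of linear normal experiments," *Ann. Statist.*, 1974.

[9] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, 1960.

[10] E. Hazan and Z. Karnin, "Volumetric spanners: An efficient exploration basis for learning," *JMLR*, 2016.

[11] A. Bhaskara, S. Mahabadi, and A. Vakilian, "Tight bounds for volumetric spanners and applications," arXiv:2310.00175, 2023.

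[12] P. Indyk, S. Mahabadi, S. Oveis Gharan, and A. Rezaei, "Composable core-sets for determinant maximization problems via spectral spanners," in *SODA*, 2020.

[13] P. K. Agarwal, S. Har-Peled, and H. Yu, "Robust shape fitting via peeling and grating coresets," *Discrete Comput. Geom.*, 2008.

[14] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, 2021.

[15] M. U. Farooq, T. Fritz, E. Haapasalo, and M. Tomamichel, "Matrix majorization in large samples," *IEEE Trans. Inf. Theory*, 2024.

[16] Z. Li and T. Liu, "Ranking experiments under sequential sampling," arXiv:2608.19897, 2026.

[17] S. Chen and A. Moitra, "Beyond the low-degree algorithm: Mixtures of subcubes and their applications," in *STOC*, 2019.

[18] S. L. Gordon and L. J. Schulman, "Hadamard extensions and the identification of mixtures of product distributions," *IEEE Trans. Inf. Theory*, 2022.

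[19] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, 2005.

[20] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. R. Stat. Soc. B*, 2024.

[21] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *ITCS*, 2015.

[22] A. P. Dawid and A. M. Skene, "Maximum likelihood estimation of observer error-rates using the EM algorithm," *J. R. Stat. Soc. C*, 1979.

[23] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan, "Spectral methods meet EM: A provably optimal algorithm for crowdsourcing," *JMLR*, 2016.
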